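# Community Recovery from a Coherent Sample of the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic block model (SBM) can be read as a code sent over a photon-counting channel, and its exact recovery threshold $(\sqrt\alpha-\sqrt\beta)^2>2$ is a condition on a difference of amplitudes. We ask what happens to the thresholds of the model if the receiver may choose its measurement, that is, if it holds a single copy of $\sum_G\sqrt{\mathbb P(G)}\,|G\rangle$. We answer this for every SBM with a fixed number of communities.

At constant degree the detection threshold disappears. The optimal accuracy has a single-letter formula, is attained in polynomial time, and equals what one would get for each vertex if all other labels were revealed. For two symmetric communities with edge probabilities $a/n$ and $b/n$, it is $\frac12+\frac12(1-e^{-(\sqrt a-\sqrt b)^2})^{1/2}$. At logarithmic degree a sharp threshold remains, at $(\sqrt\alpha-\sqrt\beta)^2=1$ in the symmetric two-community case. In that case we also find both thresholds for receivers that measure one pair of vertices at a time, with or without adaptivity.

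## 1 Introduction

In the planted bisection model, $n$ vertices are split into two hidden halves. Each pair is joined with probability $p$ if it lies within a half, and with probability $q$ otherwise. The model has two phase transitions:

- For $p=a/n$ and $q=b/n$, one can beat a random guess (*detection*) exactly when $(a-b)^2>2(a+b)$ [2, 3, 4].
- For $p=\alpha\log n/n$ and $q=\beta\log n/n$, one can find the whole partition (*recovery*) if $(\sqrt\alpha-\sqrt\beta)^2>2$, and not if the inequality is reversed [1, 5].

Abbe, Bandeira and Hall [1] approached the second threshold as a decoding problem. The labels are a message, their $\binom n2$ pairwise parities form a codeword, and each parity passes through a channel that fires with probability $p$ or $q$. This is the channel seen by a photon counter facing a weak pulse of amplitude $\sqrt p$ or $\sqrt q$. The threshold they found depends only on the difference of these amplitudes.

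In optical communication, counting photons is one receiver among many, and often not the best. This raises a question: **do the thresholds of the block model belong to the signal, or to the detector?**

To make this precise, attach to each pair the qubit $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, or its analogue with $q$. Given the labels $x$, the state of all pairs is
$$|\psi_x\rangle=\sum_G\sqrt{\mathbb P(G\mid x)}\,|G\rangle .$$
We call it a *coherent sample*. Measuring it in the standard basis produces the usual random graph. We determine what the best measurement achieves.

The difference is large. Take $a=1$ and $b=0$. About 61% of the vertices of the graph are isolated, all components have at most logarithmic size, and no estimator beats a coin flip. One coherent sample yields almost 90% of the labels.

## 2 Related works

For the general SBM observed as a graph, Abbe and Sandon [6] showed that recovery is governed by the Chernoff–Hellinger divergence. The constant degree regime is more complicated. With enough communities, detection is possible below the Kesten–Stigum threshold [7], where it is conjectured to be computationally hard [8].

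Coherent samples go back to Bshouty and Jackson [9] and to Aharonov and Ta-Shma [10]. The work closest to ours is by Havlicek, Docter and Khot [11]. They show that one coherent sample allows a planted clique to be detected efficiently whenever the null graph is unlikely to contain such a clique. That result removes a conjectured computational barrier for a testing problem. Here the statistical limits themselves change, and we compute the new limits for estimating the labels.

Decoding a linear code from a superposition of errors is studied in [12]. Quantum belief propagation [13] is an optimal decoder on pure-state channels when the factor graph is a tree [14], whereas the SBM code lives on the complete graph. Quantum algorithms whose input is a classical instance, as in [15], address a different problem, since $\psi_x$ cannot be prepared from a sampled graph. We know of no earlier work on the block model with coherent samples.

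## 3 Information theoretic perspective and main results

Fix $k\ge2$, a positive probability vector $\pi$ on $[k]$, and a symmetric nonnegative $k\times k$ matrix $Q$ with distinct rows. These parameters are known. The labeling $x$ is uniform on the set $\Omega\subset[k]^n$ of labelings with community sizes $n_r$, where $n_r/n\to\pi_r$. For $t=1$ or $t=\log n$, put
$$p_{rs}=\frac{tQ_{rs}}n,\qquad \phi_{rs}=\sqrt{1-p_{rs}}\,|0\rangle+\sqrt{p_{rs}}\,|1\rangle,\qquad \psi_x=\bigotimes_{i<j}\phi_{x_ix_j}.$$

A receiver measures one copy of $\psi_x$ and outputs $\hat x\in[k]^n$. Its *accuracy* is the maximum of $\frac1n\#\{i:\hat x_i=\sigma(x_i)\}$ over permutations $\sigma$ of $[k]$. Recovery means that the accuracy is $1$ with high probability (w.h.p.). We consider three classes of receivers.

- A *fixed* receiver applies to each qubit a finite-outcome measurement (POVM) chosen in advance. The measurement may vary from pair to pair.
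- An *adaptive* receiver measures each qubit once. It chooses the next qubit and its measurement using the earlier outcomes.
- A *joint* receiver may make any measurement.

The answers are expressed through coherent states. For $w\in\mathbb C^d$, let $|w\rangle=e^{-|w|^2/2}\bigoplus_{m\ge0}w^{\otimes m}/\sqrt{m!}$, a unit vector in the symmetric Fock space $\mathcal F(\mathbb C^d)$. We use the following standard facts.

- We have $|w\oplus w'\rangle=|w\rangle\otimes|w'\rangle$. Each unitary $U$ on $\mathbb C^d$ induces a unitary taking $|w\rangle$ to $|Uw\rangle$.
- We have $|\langle w|w'\rangle|=e^{-|w-w'|^2/2}$, and the inner product is positive for real $w,w'$. Hence the trace distance is at most $|w-w'|$.
- Distinct coherent states are linearly independent.
- Measuring the particle number gives $m\sim\mathrm{Poi}(|w|^2)$ and leaves the state $(w/|w|)^{\otimes m}$.

Suppose that a genie reveals every label except $x_i$. If $x_i=r$, the pairs containing $i$ are in the state $\bigotimes_{j\ne i}\phi_{rx_j}$. Since
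$$\langle\phi_{rl}|\phi_{sl}\rangle=1-\frac t{2n}\big(\sqrt{Q_{rl}}-\sqrt{Q_{sl}}\big)^2+O(t^2/n^2),\tag1$$
for $t=1$ these $k$ states have the same limiting Gram matrix as the coherent states $|z_r\rangle$, where
$$z_r=\big(\sqrt{\pi_lQ_{rl}}\big)_{l\in[k]}\in\mathbb R^k.$$
This suggests two quantities:
$$P_*=\max_{E}\sum_r\pi_r\langle z_r|E_r|z_r\rangle,\qquad \Delta=\min_{r\ne s}|z_r-z_s|^2,$$
where $E$ ranges over $k$-outcome measurements.

**Constant degree.** Theorems 1 and 4 show that the optimal accuracy is exactly $P_*$. A single measurement, implementable in polynomial time, does as well on all vertices at once as the genie does on each one separately.

One always has $P_*>\max_r\pi_r$. Indeed, for $s\ne r$ the operator $\pi_s|z_s\rangle\langle z_s|-\pi_r|z_r\rangle\langle z_r|$ has a positive eigenvalue, so some measurement beats the constant guess $r$. Thus no SBM has a detection threshold or a computational gap for joint receivers.

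**Logarithmic degree.** Theorems 2 and 5 show that recovery is impossible for $\Delta<1$, and is achieved by an efficient adaptive receiver for $\Delta>1$.

**Planted bisection.** Here $\Delta=(\sqrt a-\sqrt b)^2$ for $t=1$, and $\Delta=(\sqrt\alpha-\sqrt\beta)^2$ for $t=\log n$. Helstrom's formula [16] gives
$$P_*=\tfrac12+\tfrac12\sqrt{1-e^{-\Delta}}.$$
Theorem 3 and Proposition 6 supply the remaining entries of the table below. We do not treat the boundary cases.

| Receiver | Detection | Recovery |
|---|---|---|
| Reading the graph [1–5] | $(a-b)^2>2(a+b)$ | $(\sqrt\alpha-\sqrt\beta)^2>2$ |
| Fixed | $(\sqrt a-\sqrt b)^2>1$ | $(\sqrt\alpha-\sqrt\beta)^2>2$ |
| Adaptive | $(\sqrt a-\sqrt b)^2>1$ | $(\sqrt\alpha-\sqrt\beta)^2>1$ |
| Joint | $a\ne b$ | $(\sqrt\alpha-\sqrt\beta)^2>1$ |

So the threshold of [1] is the limit for all fixed receivers, and adaptivity halves it. Adaptivity does not move the detection threshold, but joint measurements remove it.

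## 4 Additional related literature

Our main external tool is the random purification channel of Tang, Wright and Zhandry [17], which Pelecanos, Spilecki, Tang and Wright [18] applied to tomography. It is stated as Lemma 3.

Section 7.2 combines the graph splitting and local improvement scheme of [1] with sequential nulling. The latter is a method for discriminating optical pulses due to Kennedy and Bondurant; see [19, 20].

Among the lower bounds, Theorem 3(i) uses the small test set of [1], and Theorem 3(ii) adapts the second moment method of [2, 7]. Lemma 1 is in the spirit of the duality between coherence and distinguishability [21].

## 5 Information theoretic lower bounds

### 5.1 Joint receivers

**Theorem 1.** *Let $t=1$ and $\varepsilon>0$. Every receiver has accuracy at most $P_*+\varepsilon$ w.h.p.*

*Proof.* By semidefinite duality [22], there is an operator $Y$ on the span of the $|z_r\rangle$ with $\operatorname{Tr}Y=P_*$ and $Y\succeq\pi_r|z_r\rangle\langle z_r|$ for all $r$. Fix $m$, and write $|z_y\rangle=\bigotimes_i|z_{y_i}\rangle$ for $y\in[k]^m$. Every measurement $(E_y)$ satisfies
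$$\sum_y\pi^{\otimes m}(y)\langle z_y|E_y|z_y\rangle\le\sum_y\operatorname{Tr}(E_yY^{\otimes m})\le P_*^m.\tag2$$

Take a set $H$ of $m$ vertices and reveal all other labels. This determines the type $\tau$ of $x_H$, meaning its vector of label counts, and $x_H$ is uniform among sequences of that type.

The pairs outside $H$ are now in a known state, and the state of the pairs inside $H$ tends to $|0\cdots0\rangle$. The remaining pairs are in the state $\bigotimes_{i\in H}\chi_{x_i}$, where $\chi_r=\bigotimes_{j\notin H}\phi_{rx_j}$. By (1), the Gram matrix of the $\chi_r$ tends to that of the $|z_r\rangle$. A family of vectors is isometric to the columns of the square root of its Gram matrix. We may therefore replace $\chi_r$ by $|z_r\rangle$ at a cost of $o(1)$.

By (2), the conditional probability that $\hat x_H=x_H$ is at most $P_*^m/\pi^{\otimes m}(\tau)+o(1)$. The type $\tau$ has probability $\pi^{\otimes m}(\tau)+o(1)$, and there are at most $(m+1)^k$ types. Hence
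$$\mathbb P(\hat x_H=x_H)\le(m+1)^kP_*^m+o(1).$$
Averaging over $H$ gives the same bound for $\mathbb E A^m$, where $A=\frac1n\#\{i:\hat x_i=x_i\}$. By Markov's inequality,
$$\limsup_n\mathbb P(A>P_*+\varepsilon)\le(m+1)^k\Big(\frac{P_*}{P_*+\varepsilon}\Big)^m.$$
Let $m\to\infty$, and take a union bound over the $k!$ relabelings of $\hat x$. ∎

**Theorem 2.** *Let $t=\log n$ and $\Delta<1$. Every receiver finds the exact partition with probability $o(1)$.*

The classical argument exhibits a vertex with too many neighbors in the wrong community. That is not available here, because the receiver need not produce a graph. We use the following bound instead.

**Lemma 1.** *Let $W$ be the adjacency matrix of a $D$-regular graph on $\Omega$. Set*
$$\mu_j=\frac1{|\Omega|}\sum_{x,y}(W^j)_{xy}\langle\psi_x|\psi_y\rangle\qquad(j=1,2),$$
*and suppose $\mu_1>0$. Every receiver satisfies*
$$\sqrt{\mathbb P(\hat x=x)}\le\frac{\sqrt D+\sqrt{\mu_2-\mu_1^2}}{\mu_1}.$$

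*Proof.* After adding an ancilla, the measurement is given by mutually orthogonal projectors $\Pi_x$. Put
$$\Psi=|\Omega|^{-1/2}\sum_{x\in\Omega}|x\rangle\otimes\psi_x,\qquad S=\sum_{x\in\Omega}|x\rangle\langle x|\otimes\Pi_x,$$
so that $\mathbb P(\hat x=x)=\|S\Psi\|^2$. Let $W$ act on the first factor. Orthogonality of the $\Pi_x$ gives $SW^2S=DS$, so $\|SW\|\le\sqrt D$. Also $\|(W-\mu_1)\Psi\|^2=\mu_2-\mu_1^2$. Now take norms in $\mu_1S\Psi=SW\Psi-S(W-\mu_1)\Psi$. ∎

*Proof of Theorem 2.* Choose $r,s$ attaining $\Delta$. Join two labelings if they differ by swapping a vertex labeled $r$ with one labeled $s$. Then $D=n_rn_s$. Put $\gamma_l=\langle\phi_{rl}|\phi_{sl}\rangle$. By (1), two labelings related by swapping $i$ and $i'$ have overlap
$$g=\prod_{j\ne i,i'}\gamma_{x_j}^2=n^{-\Delta+o(1)}.$$
This value is the same for every swap, so $\mu_1=Dg$.

To bound $\mu_2$, apply two swaps separately to the same labeling, and consider the overlap of the two results.

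- If the swaps coincide, the overlap is $1$. There are $D$ such ordered pairs.
- If they share one vertex, the results are adjacent and the overlap is $g$. There are at most $Dn$ such pairs.
- If they are disjoint, the overlap is at most the product of $\gamma_{x_j}^4$ over the other $n-4$ vertices. This equals $g^2(\gamma_r\gamma_s)^{-4}=(1+o(1))g^2$.

Thus $\mu_2\le(1+o(1))\mu_1^2+Dng+D$. Since $D\asymp n^2$ and $ng\to\infty$, both $Dng$ and $D$ are $o(\mu_1^2)$. Apply Lemma 1 to each relabeling of $\hat x$. ∎

### 5.2 Receivers that measure one pair at a time

**Theorem 3.** *Consider the planted bisection model.*

*(i) If $t=\log n$ and $\Delta<2$, every fixed receiver finds the exact partition with probability $o(1)$.*

*(ii) If $t=1$ and $\Delta<1$, the accuracy of every adaptive receiver tends to $1/2$ in probability.*

Write $x\in\{\pm1\}^n$, and $x_e=x_ix_j$ for $e=ij$. We may condition on the receiver's own randomness. If the measurement $(E_o)$ is applied to $e$, let $P_e^\pm$ be the law of its outcome when $x_e=\pm1$. By Cauchy–Schwarz and (1),
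$$Z_e:=\sum_o\sqrt{P_e^+(o)P_e^-(o)}\ \ge\ \sum_o|\langle\phi_{11}|E_o|\phi_{12}\rangle|\ \ge\ \gamma,\tag3$$
where $\gamma:=\langle\phi_{11}|\phi_{12}\rangle=1-(\Delta+o(1))t/(2n)$. The next lemma is proved in the appendix.

**Lemma 2.** *Let $P,P'$ be laws on a finite set. Put $\lambda=\log(P'/P)$ and $h=\sum(\sqrt P-\sqrt{P'})^2$. Then*
$$\Big|\sum\sqrt{PP'}\,\lambda\Big|\le h,\qquad\sum\sqrt{PP'}\,\lambda^2\le4h,\qquad P(\lambda<-1)\le7h,$$
*where the two sums run over the common support.*

*Proof of Theorem 3(i).* Let $\lambda_e=\log(P_e^{-x_e}/P_e^{x_e})$, evaluated at the outcome of $e$. Fix a set $H$ of $\lfloor n/\log^3n\rfloor$ vertices. For $i\in H$, put $\Lambda_i=\sum_{j\notin H}\lambda_{ij}$.

First draw the outcomes independently from the tilted laws $\sqrt{P_e^+P_e^-}/Z_e$. By (3) and Lemma 2, $\lambda_e$ then has variance $O(\log n/n)$ and mean $x_em_e$, where $m_e=O(\log n/n)$ does not depend on $x$. For a uniform bisection,
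$$\mathbb E\Big(\sum_{j\notin H}x_jm_{ij}\Big)^2\le\frac n{n-1}\sum_{j\notin H}m_{ij}^2=o(1).$$
So, w.h.p. over $x$, each community contains at least $|H|/3$ vertices $i\in H$ for which the tilted mean of $\Lambda_i$ lies in $[-1,1]$. Fix such an $x$.

Let $T=(\log n)^{2/3}$. For each of these vertices, Chebyshev's inequality shows that $|\Lambda_i|\le T$ has tilted probability at least $1/2$. Undoing the tilt gives
$$\mathbb P(\Lambda_i\ge-T\mid x)\ge\tfrac12\gamma^ne^{-T/2}=n^{-\Delta/2-o(1)}.$$
The $\Lambda_i$ are independent given $x$. Fix $0<\kappa<1-\Delta/2$. Then w.h.p. we can select $\lceil n^\kappa\rceil$ disjoint pairs $\{i,i'\}\subset H$ with $x_i\ne x_{i'}$ and $\Lambda_i,\Lambda_{i'}\ge-T$, without looking at the outcomes inside $H$.

Swapping $i$ and $i'$ changes the log-likelihood by $\Lambda_i+\Lambda_{i'}$ plus a sum of at most $2|H|$ terms $\lambda_e$ with $e\subset H$. Apply Lemma 2 to the product laws on these pairs, for which $h=O(\log^{-2}n)$. It shows that the extra sum is at least $-1$ with probability $1-o(1)$.

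By Markov's inequality, w.h.p. at least $n^\kappa/2$ bisections have likelihood at least $e^{-2T-1}$ times that of $x$. Hence the posterior probability of $x$ tends to $0$ in probability. For any estimator and any $\varepsilon>0$,
$$\mathbb P(\hat x=\pm x)\le2\varepsilon+\mathbb P(\text{the posterior probability of }x\text{ exceeds }\varepsilon),$$
which proves (i). ∎

*Proof of Theorem 3(ii).* Let $\mathbb P_0$ be the model in which the signs $x_e$ are independent and uniform. Consider the step at which $e$ is measured. Under $\mathbb P_0$ and given the past, the posterior mean $\theta$ of its sign satisfies $\mathbb E_0\theta=0$ and $\mathbb E_0\sqrt{1-\theta^2}=Z_e$. Jensen's inequality and (3) give
$$\mathbb E_0\theta^2\le v:=1-\gamma^2=(\Delta+o(1))/n.$$

We help the receiver by also revealing this sign with some probability. That probability is chosen from the past so that the resulting posterior mean $\theta_e$ has conditional second moment exactly $v$.

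Given $x$, the enlarged transcript has density $L_x=\prod_e(1+\theta_ex_e)$ with respect to $\mathbb P_0$. For two bisections $x,y$, each factor $(1+\theta_ex_e)(1+\theta_ey_e)/(1+vx_ey_e)$ has conditional mean $1$. Whatever the order of the measurements, it follows that
$$\mathbb E_0L_xL_y=\prod_e(1+vx_ey_e)\le e^{v\langle x,y\rangle^2/2}.$$
Let $x,y$ be independent uniform bisections. By Cauchy–Schwarz,
$$\mathbb E\langle x,\hat x\rangle^2=\mathbb E_0\big\langle\hat x\hat x^T,\ \mathbb E_xL_x\,xx^T\big\rangle\le n\Big(\mathbb E_{x,y}\langle x,y\rangle^2e^{v\langle x,y\rangle^2/2}\Big)^{1/2}.$$

Fix $\Delta<\Delta'<1$. The last integrand is at most $O(n)\,e^{\Delta'\langle x,y\rangle^2/(2n)}$. If $y$ were uniform on the cube, this exponential would have mean at most $(1-\Delta')^{-1/2}$. Conditioning $y$ to be balanced costs a factor $O(\sqrt n)$. Therefore $\mathbb E\langle x,\hat x\rangle^2=O(n^{7/4})=o(n^2)$. ∎

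## 6 Information theoretic upper bound

**Theorem 4.** *Let $t=1$ and $\varepsilon>0$. For all large $n$, there is a joint receiver whose accuracy is at least $P_*-\varepsilon$ with probability at least $1-\varepsilon$. It can be implemented by a quantum circuit of size polynomial in $n$.*

Letting $\varepsilon\to0$ slowly gives a receiver whose accuracy tends to $P_*$ in probability.

There are two obstacles. The genie's measurement at a vertex depends on all the other labels, and each qubit is needed by both of its endpoints. We overcome both by cutting every edge into its two ends, without learning where the edge is.

The ends lying in a group of vertices are approximately copies of a mixed state of rank at most $k$. The missing ends serve only to purify that state. Random purification replaces them by $k$-dimensional registers. The unknown labels of the other vertices are thereby replaced by one unknown $k\times k$ unitary, which can be learned.

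**Lemma 3** ([17, Lemma 2.11]; see also [18, Theorem 1.1]). *For $k\le d$ and every $m$, there is a quantum channel $\Phi$ with the following property. If $\zeta\in\mathbb C^d\otimes\mathbb C^k$ is a unit vector whose marginal on $\mathbb C^d$ is $\rho$, then*
$$\Phi(\rho^{\otimes m})=\int(\zeta_U\zeta_U^*)^{\otimes m}\,dU,\qquad\zeta_U=(\mathrm{Id}\otimes U)\zeta,$$
*where $dU$ is Haar measure on $U(k)$. The channel can be implemented to diamond distance $\delta$ in time $\mathrm{poly}(m,\log d,\log(1/\delta))$.*

The case where $\rho$ has rank less than $k$ follows from the rank $k$ case by continuity.

Split the vertices into a constant number $B$ of groups $V_1,\dots,V_B$ whose sizes differ by at most one. W.h.p. the label frequencies in every group are $\pi+o(1)$. We fix such an $x$ for the rest of this section.

For $\theta\in(0,1]$ and a $k$-outcome measurement $E$ on $\mathcal F(\mathbb C^k)$, define the *confusion matrix*
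$$K_{rs}=\langle\sqrt\theta z_r|E_s|\sqrt\theta z_r\rangle.$$
For a group $I$, call $y\in[k]^I$ *$(K,\eta)$-typical* if some permutation $\sigma$ satisfies
$$\Big|\frac{\#\{i\in I:\sigma(x_i)=r,\ y_i=s\}}{|I|}-\pi_rK_{rs}\Big|\le\eta\quad\text{for all }r,s.$$

The next lemma, proved in the appendix, deals with the unknown unitary.

**Lemma 4.** *Fix $\theta$, $E$ and $\eta>0$. There are $c>0$ and a measurement, not depending on $x$ or $U$, with the following property for large $n$. For every $U\in U(k)$, its output on $\bigotimes_{i\in I}|\sqrt\theta\,Uz_{x_i}\rangle$ is $(K,\eta)$-typical with probability at least $1-e^{-c|I|}$.*

A group $I$ is decoded with the help of $\ell\ge1$ other groups, called its *partners*. Put $\theta=\ell/B$.

1. For each partner $J$, view the qubits on $I\times J$ as a subspace of $\mathcal F(\mathbb C^I\otimes\mathbb C^J)$, with one mode for each pair. Measure only their total particle number $N_J$. This leaves a state in $(\mathbb C^I\otimes\mathbb C^J)^{\otimes N_J}$. Give the factors $\mathbb C^I$ to $I$, and leave the factors $\mathbb C^J$ for $J$.
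2. Apply $\Phi$ to the $m=\sum_JN_J$ registers held by $I$. Regard the output as an $m$-particle state in $\mathcal F(\mathbb C^I\otimes\mathbb C^k)=\bigotimes_{i\in I}\mathcal F(\mathbb C^k)$. If it is found outside the symmetric subspace, output arbitrary labels.
3. Apply the measurement of Lemma 4.

When two groups are partners of each other, step 1 is performed once and serves both.

**Lemma 5.** *The output on $I$ is $(K,\eta)$-typical with probability at least $1-C/\sqrt B-o(1)$, where $C$ depends only on $Q$.*

*Proof.* The law of this output depends only on the $O(n^2/B)$ qubits between $I$ and its partners. It is not affected by what other groups do with their registers.

A qubit with parameter $p$ has overlap $e^{-p/2}(\sqrt{1-p}+p)=1-O(p^2)$ with the one-mode coherent state $|\sqrt p\rangle$. Replacing all these qubits by coherent states therefore costs at most $C/\sqrt B$ in trace distance. We make this replacement.

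The block $I\times J$ is now the coherent state with amplitude matrix $M_J=(\sqrt{Q_{x_ix_j}/n})_{i\in I,j\in J}$. So the $N_J$ are independent Poisson variables with means $\operatorname{Tr}M_JM_J^T$. Given their values, the group $I$ holds
$$\bigotimes_J\rho_J^{\otimes N_J},\qquad\rho_J=\frac{M_JM_J^T}{\operatorname{Tr}M_JM_J^T}.$$

Let $u_l=(\sqrt{Q_{x_il}})_{i\in I}$, and put
$$\Gamma=\sum_l\pi_lu_lu_l^T=\big(z_{x_i}\cdot z_{x_{i'}}\big)_{i,i'\in I},\qquad\rho=\frac\Gamma{\operatorname{Tr}\Gamma},\qquad\mu=\theta\operatorname{Tr}\Gamma=\Theta(n).$$
Since $M_JM_J^T=\sum_l\frac{\#\{j\in J:x_j=l\}}n\,u_lu_l^T$, we have
$$(1-o(1))\,\Gamma/B\preceq M_JM_J^T\preceq(1+o(1))\,\Gamma/B.$$
It follows that $m$ is Poisson with mean $\mu'=(1+o(1))\mu$, and that
$$\bigotimes_J\rho_J^{\otimes N_J}\preceq(1+o(1))^m\rho^{\otimes m}.\tag4$$

Let $f(m)$ be the probability that steps 2 and 3 give an atypical output on input $\rho^{\otimes m}$. The state $\rho$ is the marginal of $\zeta=(\operatorname{Tr}\Gamma)^{-1/2}\sum_ie_i\otimes z_{x_i}$. Haar measure is invariant under multiplication by a phase, and averaging over the phase removes all terms between different particle numbers. Lemma 3 therefore gives
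$$\bigoplus_m\mathrm{Poi}_\mu(m)\,\Phi(\rho^{\otimes m})=\int|\sqrt\mu\,\zeta_U\rangle\langle\sqrt\mu\,\zeta_U|\,dU.$$
Moreover $|\sqrt\mu\,\zeta_U\rangle=\bigotimes_{i\in I}|\sqrt\theta\,Uz_{x_i}\rangle$. By Lemma 4,
$$\sum_m\mathrm{Poi}_\mu(m)f(m)\le e^{-c|I|}.$$

For $m\le2\mu$ we have $\mathrm{Poi}_{\mu'}(m)\le e^{o(n)}\mathrm{Poi}_\mu(m)$. Combining this with (4), the failure probability is at most $\mathbb P(m>2\mu)+e^{o(n)-c|I|}=o(1)$. ∎

Each group is decoded up to its own permutation, so it remains to align the groups.

*Proof of Theorem 4.* We first choose the measurements. For any $\theta$, the vectors $|\sqrt\theta z_r\rangle$ are linearly independent, so they have a dual basis $(d_r)$. For small $\kappa>0$, the operators
$$E_s=\kappa\,d_sd_s^*+\frac1k\Big(\mathrm{Id}-\kappa\sum_rd_rd_r^*\Big)$$
form a measurement. Its confusion matrix is $\kappa\,\mathrm{Id}+\frac{1-\kappa}k\mathbf 1\mathbf 1^T$, which is invertible. Mixing it into any other measurement gives an invertible confusion matrix for all but finitely many mixing weights, because the determinant is a nonzero polynomial in the weight.

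For $\theta=1/B$, choose a measurement with invertible confusion matrix $K'$. For $\theta=(B-3)/B$, choose one with invertible confusion matrix $K$ such that $\sum_r\pi_rK_{rr}\ge P_*-\varepsilon/4$. This is possible for large $B$, by continuity in $\theta$.

The receiver uses three disjoint sets of qubits.

- It decodes $V_1$ with the single partner $V_2$, using $K'$. It labels $V_2$ arbitrarily.
- It decodes each of $V_3,\dots,V_B$ with the other $B-3$ of these groups as partners, using $K$.
- It measures the pairs between $V_1$ and $V_3\cup\dots\cup V_B$ in the standard basis.

Call a decoded group *good* if its output is typical, and let $\sigma_g$ be the corresponding permutation for $V_g$. By Lemma 5 and Markov's inequality, with probability $1-O(B^{-1/4})-o(1)$ the group $V_1$ is good and at most $B^{3/4}$ other decoded groups are bad.

For $g\ge3$, let $C^g_{ss'}$ be $B^2/n$ times the number of observed edges between $\{i\in V_1:y_i=s\}$ and $\{j\in V_g:y_j=s'\}$. Given $x$, these edges are independent of $y$. If $V_1$ and $V_g$ are good, Chebyshev's inequality shows that w.h.p.
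$$C^g=(D_\pi K')^T\,Q^g\,(D_\pi K)+O(\eta),$$
where $D_\pi=\operatorname{diag}(\pi)$ and $Q^g_{rr'}=Q_{\sigma_1^{-1}(r),\,\sigma_g^{-1}(r')}$.

Choose $\eta$ small, after $B$, $K$ and $K'$ have been fixed. Multiplying $C^g$ by the two known inverses, and rounding each entry to the nearest entry of $Q$, then gives $Q^g$ exactly.

The columns of $Q^g$ are distinct. Apart from $\sigma_1$, which is common to all groups, column $r'$ depends only on the community $\sigma_g^{-1}(r')$. For $j\in V_g$, let $\hat x_j$ be the lexicographic rank of column $y_j$ among the columns of $Q^g$. There is then a single permutation $\omega$ such that $\hat x_j=\omega(\sigma_g^{-1}(y_j))$ in every good group with $g\ge3$. The accuracy is at least
$$\frac{B-2-B^{3/4}}B\Big(\sum_r\pi_rK_{rr}-k\eta\Big)-o(1).$$
Taking $B$ large and then $\eta$ small proves the accuracy claim. The circuit size is treated in Section 7.1. ∎

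## 7 Efficient algorithms

### 7.1 A circuit for the joint receiver

Steps 1 and 2 pass between two descriptions of an $N$-particle state: a list $\nu$ of occupation numbers, and a symmetric state of $N$ registers. One register is extracted by the isometry
$$|\nu\rangle\mapsto\sum_e\sqrt{\nu_e/N}\ |e\rangle\,|\nu-\mathbf 1_e\rangle.$$
This is a controlled preparation of a state with polynomially many computable amplitudes, followed by a controlled subtraction. Repeating it with $N,N-1,\dots,1$ particles produces the symmetric state and leaves the list equal to zero. The reversed circuit performs the opposite conversion.

There are at most $\binom n2$ edges, so these conversions take polynomial time to error $o(1)$. The same holds for $\Phi$, by Lemma 3.

The proof of Lemma 4 uses finitely many single-vertex measurements. Each is needed only to constant precision, on coherent states of bounded amplitude. After truncation at a constant particle number, each acts on a space of constant dimension. The alignment step is classical and takes polynomial time. This completes the proof of Theorem 4.

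### 7.2 Efficient full recovery by nulling

**Theorem 5.** *Let $t=\log n$ and $\Delta>1$. An adaptive receiver running in polynomial time recovers the communities w.h.p.*

The receiver tests each qubit against the state predicted by its current estimate. A pair whose endpoints are both correctly labeled never fails this test.

Choose a constant $L$ with $(L-k)\Delta/(L+1)>1$. Assign each pair independently and uniformly to one of the rounds $0,\dots,L$. Measure the pairs of round $0$ in the standard basis, and treat all other pairs as non-edges. This gives an ordinary SBM graph with matrix $Q/(L+1)$. The following standard fact is proved in the appendix.

**Lemma 6.** *From this graph one can compute, in polynomial time, a labeling $y$ and a matrix $Q'$ with the following property. W.h.p. there is a permutation $\sigma$ such that $Q'_{\sigma(r)\sigma(s)}=Q_{rs}$ for all $r,s$, and $y_i=\sigma(x_i)$ for all but $o(n)$ vertices.*

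After renaming the communities, we may take $\sigma$ to be the identity. In each of the rounds $1,\dots,L$, the receiver does the following.

1. It measures every pair $ij$ of that round in the orthonormal basis $\{\phi_{y_iy_j},\phi_{y_iy_j}^\perp\}$. The second outcome is called a *click*.
2. Every vertex with at least $\delta\log n$ clicks in that round *moves*: its estimate $y_i$ is replaced by $y_i+1\bmod k$.

*Proof of Theorem 5.* W.h.p. every vertex has, in every round, $(\pi_l/(L+1)+o(1))n$ pairs leading to community $l$. Condition on $x$, the assignment and round $0$, and assume that this property and the conclusion of Lemma 6 hold. Given the past, the pairs of a round click independently, with probabilities
$$\frac{\log n}n\Big(\sqrt{Q_{x_ix_j}}-\sqrt{Q_{y_iy_j}}\Big)^2+O\Big(\frac{\log^2n}{n^2}\Big).$$

For a sum $X$ of independent Bernoulli variables with mean $\nu$, we use the Chernoff bounds
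$$\mathbb P(X\ge u)\le(e\nu/u)^u\quad(u>\nu),\qquad\mathbb P(X\le u)\le e^{-\nu}(e\nu/u)^u\quad(u<\nu).$$

As long as no correct vertex has moved, only $o(n)$ vertices are wrong. A correct vertex then expects $o(\log n)$ clicks, so for any fixed $\delta>0$ it moves with probability $n^{-\omega(1)}$. By a union bound, w.h.p. no correct vertex ever moves.

Under the same condition, a wrong vertex $i$ expects at least
$$\Big(\frac{|z_{x_i}-z_{y_i}|^2}{L+1}-o(1)\Big)\log n\ \ge\ \Big(\frac\Delta{L+1}-o(1)\Big)\log n$$
clicks from its pairs with correct vertices. Choose $\lambda<\Delta/(L+1)$ with $\lambda(L-k)>1$. If $\delta$ is a small enough constant, the conditional probability that $i$ fails to move in this round is at most $n^{-\lambda}$.

A wrong vertex becomes correct after at most $k-1$ moves. To remain wrong throughout, it must fail to move in at least $L-k$ rounds. The probability that this happens while no correct vertex moves is at most $2^Ln^{-\lambda(L-k)}=o(1/n)$. A union bound over the vertices finishes the proof. ∎

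### 7.3 Detection with a fixed receiver

**Proposition 6.** *In the planted bisection model with $t=1$ and $\Delta>1$, a fixed receiver achieves detection in polynomial time.*

*Proof.* Rotate every qubit by the angle $\tau/\sqrt n$ and measure it in the standard basis. The edge probabilities become $a'/n+O(n^{-2})$ and $b'/n+O(n^{-2})$, where $\sqrt{a'}=\sqrt a+\tau$ and $\sqrt{b'}=\sqrt b+\tau$. The error terms contribute $O(1/n)$ to the total squared Hellinger distance and can be ignored. As $\tau\to\infty$,
$$\frac{(a'-b')^2}{2(a'+b')}=\Delta\,\frac{(\sqrt{a'}+\sqrt{b'})^2}{2(a'+b')}\to\Delta.$$
Fix $\tau$ so that this ratio exceeds $1$. Under that condition, the algorithms of [3, 4] achieve detection for independent uniform labels.

For an exact bisection, run them on the first $\lfloor(1-\varepsilon)n\rfloor$ vertices and label the rest at random. The ratio is multiplied by $1-\varepsilon+o(1)$, so it still exceeds $1$ for small $\varepsilon$. The labels of these vertices have density $O(\varepsilon^{-1/2})$ with respect to independent labels, so the guarantee carries over. ∎

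## 8 Conclusion and open problems

With the best measurement, estimating all the labels of a block model is no harder than estimating one label given all the others. The Kesten–Stigum threshold comes from the way the signal is measured. The recovery threshold survives, because each vertex must still be distinguished from its alternatives, but the Chernoff–Hellinger divergence is replaced by the squared Hellinger distance $\Delta$.

Several questions remain. Our optimal receiver acts jointly on a constant fraction of the qubits, while single-qubit measurements fail for $\Delta<1$ in the bisection model. How many qubits must be measured together to cross that threshold? How much dephasing is needed for a detection threshold to reappear? Finally, we have kept $k$ fixed, and we do not know how fast it can grow before the genie's accuracy becomes unattainable.

## A Proof of technical lemmas

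### A.1 Proof of Lemma 2

On the common support put $w=\sqrt{P'/P}$. Then $\lambda=2\log w$, $\sqrt{PP'}=Pw$ and $(\sqrt P-\sqrt{P'})^2=P(w-1)^2$.

From $w-1\le w\log w\le w(w-1)$ we get
$$\big|\sqrt{PP'}\,\lambda-(P'-P)\big|\le(\sqrt P-\sqrt{P'})^2.$$
This also holds off the common support, with the first term read as $0$. Summing gives the first bound.

The second bound follows from $w\log^2w\le(w-1)^2$. For the third, on the set $\{\lambda<-1\}$ we have $(\sqrt P-\sqrt{P'})^2\ge(1-e^{-1/2})^2P\ge P/7$. ∎

### A.2 Proof of Lemma 4

Put $w_r=\sqrt\theta z_r$ and $\xi=\eta/5$. The $w_r$ are distinct. Say that $V\in U(k)$ *matches* $U$ if some permutation $\sigma$ satisfies
$$\pi_{\sigma(r)}=\pi_r\quad\text{and}\quad|V^{-1}Uw_r-w_{\sigma(r)}|<\xi\qquad\text{for all }r.$$
The non-matching pairs $(U,V)$ form a compact set.

Let $\tau_U=\sum_r\pi_r|Uw_r\rangle\langle Uw_r|$. Suppose that $\tau_U=\tau_V$. Linear independence of coherent states forces $\{(Uw_r,\pi_r)\}_r=\{(Vw_r,\pi_r)\}_r$, so $V$ matches $U$. Every non-matching pair is therefore separated by some two-outcome measurement.

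By compactness, there are finitely many operators $0\preceq F_1,\dots,F_R\preceq\mathrm{Id}$ and a constant $\kappa>0$ such that the map $f(U)=(\operatorname{Tr}F_j\tau_U)_{j\le R}$ satisfies
$$\|f(U)-f(V)\|_\infty\le\kappa\ \Longrightarrow\ V\text{ matches }U.$$
Fix a finite set $\mathcal N\subset U(k)$ such that every value of $f$ is within $\kappa/4$ of $f(\mathcal N)$.

The measurement has two stages. In the first, each vertex is selected independently with probability $\xi$. A selected vertex picks $j$ uniformly, measures $\{F_j,\mathrm{Id}-F_j\}$, and receives an arbitrary label.

Let $\hat f_j$ be $R/(\xi|I|)$ times the number of outcomes $F_j$. This is an average of $|I|$ independent bounded variables, and its mean is $f_j(U)+o(1)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(|I|)}$ we have $\|\hat f-f(U)\|_\infty\le\kappa/4$ and at most $2\xi|I|$ vertices are selected. Choose $V\in\mathcal N$ minimizing $\|f(V)-\hat f\|_\infty$. Then $\|f(V)-f(U)\|_\infty\le3\kappa/4$, so $V$ matches $U$ through some $\sigma$.

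In the second stage, every unselected vertex applies the unitary induced by $V^{-1}$ and then measures $E$. Given the first stage, the outcomes $y_i$ are independent. The law of $y_i$ is within $\xi$ of row $\sigma(x_i)$ of $K$ in total variation. By Hoeffding's inequality again, with probability $1-e^{-\Omega(|I|)}$ each frequency in the definition of typicality is within $4\xi+o(1)<\eta$ of $\pi_rK_{rs}$.

All constants are uniform in $U$. Both stages leave constant slack, so the argument still applies if each single-vertex outcome law is changed by a sufficiently small constant. This is what Section 7.1 uses. ∎

### A.3 Proof of Lemma 6

Let $A$ be the adjacency matrix and put $M_{ij}=Q_{x_ix_j}\log n/((L+1)n)$. Theorem 5.2 of [23] states that a graph with independent edges, all of probability $O(\log n/n)$, satisfies $\|A-\mathbb EA\|=O(\sqrt{\log n})$ w.h.p. The diagonal of $M$ is negligible, so $\|A-M\|=O(\sqrt{\log n})$.

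Let $\hat A$ be a best rank $k$ approximation of $A$. Since $M$ has rank at most $k$,
$$\|\hat A-M\|_F^2\le8k\|A-M\|^2=O(\log n).$$
Put $R^2=(\log n)^{3/2}/n$. Call a row of $\hat A$ *good* if it is within $R$ of the corresponding row of $M$. All but $O(n/\sqrt{\log n})$ rows are good. The $k$ distinct rows of $M$ are at mutual distance $\Theta(\log n/\sqrt n)\gg R$.

Repeat the following $k$ times. Pick a row of $\hat A$ that has at least $n\min_r\pi_r/2$ unassigned rows within distance $2R$, and form a class from all unassigned rows within $4R$ of it.

Such a row exists, since any good row of a community not yet used qualifies. The chosen row is within $2R$ of an unassigned good row, and hence within $3R$ of that community's row of $M$. The class therefore contains all good rows of this community and no other good rows. Assigning the leftover rows arbitrarily gives $y$.

The averages of $A$ and $M$ over a product of two classes differ by $O(\|A-M\|/n)=o(\log n/n)$. After multiplication by $(L+1)n/\log n$, the averages of $A$ thus converge to the corresponding entries of $Q$. Rounding each to the nearest entry of $Q$ gives $Q'$. ∎
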